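# Limits of Leveraging Predictions in Linearized Voltage Control: An Exact Worst-Case Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverter can learn how the net load depends on a set of basis functions and cancel the predictable part before it moves the voltage. In the adaptive controller of Cui, Xie, Low, Wierman and Zhang, a forgetting factor sets a compromise between the voltage deviation left under perfect predictions and the sensitivity to prediction errors.

We compute the best possible compromise for the LinDistFlow model with arbitrary bounded basis functions, Euclidean norms and no actuator limits. Let $1+\Lambda$ be the normalized gain from prediction errors in an input-to-state bound on the voltage, and let $r$ be the normalized root mean square of its error-independent term over $T$ steps. For $\Lambda\ge1/2$, the best $r$ in the worst case over networks lies between $1/(4\Lambda)$ and $1/(4\Lambda)+T^{-1/2}$. The lower bound covers all deterministic controllers, and a centralized law with a forgetting factor gives the upper bound. For large $\Lambda$ and $\Lambda^2\ll T\le8\Lambda^3$, the constant $1/4$ is sharp on each individual network, given about $4\Lambda^2$ basis functions per bus. For large $\Lambda$, we also construct a communication-free law with $r=O(1/\Lambda+T^{-1/2})$ and network-independent constants. This guarantee holds unless both the horizon and the condition number of the network are exponential in $\Lambda^4$.

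## I. Introduction

Solar generation, vehicle charging and computing loads can change faster than a voltage control loop settles. Recent local controllers respond by learning their gains online [2] or by switching their references with the load [3]. Cui, Xie, Low, Wierman and Zhang [1] use predictions. They write the change in net load as an unknown linear combination of known basis functions plus an error, and each bus learns its coefficients from its own voltage.

Their adaptation law contains a forgetting factor $\alpha$. They show that the equilibrium voltage deviation vanishes as $\alpha\to1$, but they need $\alpha<1$ for the effect of prediction errors to fade. They settle on $\alpha\approx0.99$ empirically. They also suggest using many basis functions, since the coefficients need not be known. One may hope that a better law removes this compromise.

Forgetting, or leakage [4], is a classical remedy for bursting in adaptive control [5]. Tsakalis [6] gave lower bounds on bursting for a broad class of estimation algorithms without excitation. Exact minimax results are known for other problems, including the energy gain of the least-mean-squares (LMS) algorithm [7] and the peak state of a scalar plant with an unknown pole [8].

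The closest lower bounds come from learning with misspecified linear models. Du et al. [9] and Lattimore, Szepesvári and Weisz [10] use nearly orthogonal features to show that a uniform model error in dimension $d$ can be amplified by almost $\sqrt d$, unless very many samples are taken. Maran and Szepesvári [11] bound this amplification for kernel ridge regression. The lower bounds in [9], [10] hide one bad action among many. A voltage controller could absorb such an event in a single transient, so these bounds do not force a lasting deviation. To our knowledge, the following question has not been answered: *how small can the average error-free voltage deviation be, for a given gain from prediction errors?*

We answer it for the linearized model of [1], with deterministic controllers and arbitrary bounded basis functions. With $\Lambda$ and $r$ as defined in Section II, our contributions are the following.

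1. We determine the optimal trade-off, in the worst case over networks, to within $T^{-1/2}$. It is $r=1-\Lambda$ for $\Lambda\le1/2$ and $r=1/(4\Lambda)$ for $\Lambda\ge1/2$. The lower bound uses many parallel feeders and one on/off basis function per bus.
2. For $\Lambda\to\infty$ and $T\le8\Lambda^3$, we prove $r\ge(1-o(1))/(4\Lambda)$ on every network, given about $4\Lambda^2$ basis functions per bus. One basis function per bus suffices on sufficiently large radial feeders with comparable line reactances, if the controller uses voltage feedback of bounded gain.
3. We give two communication-free laws. On a fixed network, the first achieves $r\Lambda\to2/(3\sqrt3)\approx0.385$ as $\Lambda\to\infty$ and $T/\Lambda^2\to\infty$. The second achieves $r\le525/\Lambda+21/\sqrt T$ on any network of condition number $\kappa$, provided that $\Lambda\ge36$ and $1+\ln\min(\kappa,T)\le(\Lambda/25)^4$.

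Section II formulates the problem and states the main theorem. Section III proves the lower bounds, and Section IV constructs the controllers. Section V evaluates two finite examples, and Section VI lists open questions.

## II. Model and Problem Formulation

### A. Notation

Vector norms are Euclidean, matrix norms are spectral, and $\|x\|_Q^2=x^\top Qx$. When time arguments are omitted, $x$ means $x(t)$ and $x^+$ means $x(t+1)$. The peak gain of a filter is its induced norm with respect to $\max_t\|x(t)\|$.

### B. Model

Consider $n$ buses with the LinDistFlow model $\tilde v=R\mathbf p+X\mathbf q$. Here $\tilde v$ is the voltage deviation, $\mathbf p$ and $\mathbf q$ are the active and reactive injections, and $R,X\succ0$. Let $L=\lambda_{\max}(X)$ and $\kappa=L/\lambda_{\min}(X)$. With the update $\mathbf q^+=\mathbf q-u$, the dynamics in [1, Eq. (10)] read

$$\tilde v(t+1)=\tilde v(t)+X\big(\hat\phi(t)^\top a+w(t)-u(t)\big),\qquad \tilde v(0)=0.\tag{1}$$

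The matrix $\hat\phi=\operatorname{diag}(\phi_1,\dots,\phi_n)$ holds the vector of basis functions of each bus. These are exogenous and satisfy $\|\phi_i(t)\|\le1$, but are otherwise arbitrary. The unknown coefficients satisfy $\|a\|\le B$, where $B>0$.

The prediction error is $w=X^{-1}\delta^v$ in the notation of [1]. If $R$ is proportional to $X$, then $a$ and $w$ are multiples of the load coefficients and the load forecast errors.

The controller of [1] is

$$u_i=k_i\tilde v_i+\phi_i^\top\tilde a_i,\qquad \tilde a_i^+=\alpha\tilde a_i+\tilde v_iA_i\phi_i.\tag{2}$$

We allow any deterministic rule that computes $u(t)$ from $\tilde v(0),\dots,\tilde v(t)$. The rule may be nonlinear and centralized, and it may know $X$, $B$, $T$ and all future basis functions.

### C. Optimal trade-off

A controller *achieves* $(\Lambda,r)$ on the horizon $T$, where $\Lambda,r\ge0$, if the following holds. For every sequence of basis functions, there are nonnegative Borel functions $b_1,\dots,b_T$ such that

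$$\|\tilde v(t)\|\le L\Big(b_t(a)+(1+\Lambda)\max_{\tau<t}\|w(\tau)\|\Big),\qquad \frac1T\sum_{t=1}^Tb_t(a)^2\le r^2B^2\tag{3}$$

for all $\|a\|\le B$, all $w$ and $1\le t\le T$.

The term $b_t$ may contain any transient and any bias. A controller that is told $a$ still needs the gain $L$, because it cannot anticipate the current error. Thus $\Lambda$ is the additional gain paid for learning, and we call $r$ the *residual*.

For a linear law with zero initial state, superposition applies. It then suffices to bound the root-mean-square voltage when $w=0$ and the peak gain from $w$ when $a=0$. The stability theorem of [1] has a different input, which contains the adaptive state and the motion of the equilibrium. We do not use that theorem.

Define

$$r^*(\Lambda)=\max_{0\le x\le1}(x-\Lambda x^2)=\begin{cases}1-\Lambda,&0\le\Lambda\le1/2,\\ 1/(4\Lambda),&\Lambda\ge1/2.\end{cases}$$

**Theorem 1 (Optimal trade-off).** *Let $\Lambda\ge0$ and $T\ge1$.*

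*(a) On every network and for any number of basis functions, a centralized linear controller achieves $(\Lambda,\ r^*(\Lambda)+T^{-1/2})$.*

*(b) Suppose that $J$ identical feeders leave the substation, so that $X$ is block diagonal with $J$ equal blocks. With one basis function per bus, every controller that achieves $(\Lambda,r)$ satisfies*

$$r\ge r^*(\Lambda)-(1+\Lambda)\big(\ln(2T)/J\big)^{1/4}.$$

Letting $J\to\infty$ shows that the best residual available on all networks is between $r^*(\Lambda)$ and $r^*(\Lambda)+T^{-1/2}$. Part (b) is proved in Section III-B and part (a) in Section IV-B.

**Remark 1 (A square-root law).** For errors of size $0<\bar w\le B$, the bound (3) guarantees a root-mean-square deviation of at most $L(rB+(1+\Lambda)\bar w)$. Its minimum along the curve $r=r^*(\Lambda)$ is $L(\bar w+\sqrt{B\bar w})$. For $\bar w=0.01B$, this is eleven times the guarantee available with known coefficients.

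## III. Limits of Prediction Models

This section constructs basis functions for which small errors hide the coefficients that are needed at every step.

### A. Indistinguishable power injections

We start from a standard two-point argument; compare the feature-dependent bounds in [10].

**Lemma 1.** *Suppose that (3) holds. Let $0\le t<T$, $\bar w\ge0$ and $\|a^0\pm h\|\le B$. Assume that $\|\hat\phi(\tau)^\top h\|\le\bar w$ for $\tau<t$, and that $f=\hat\phi(t)^\top h$ satisfies $Xf=Lf$. Then*

$$\tfrac12\big(b_{t+1}(a^0+h)+b_{t+1}(a^0-h)\big)\ge\|f\|-\Lambda\bar w.$$

*Proof.* We may assume $f\ne0$. Run (1) with coefficients $a^0\pm h$ and errors

$$w^\pm(\tau)=\mp\hat\phi(\tau)^\top h\quad(\tau<t),\qquad w^\pm(t)=\pm\bar wf/\|f\|.$$

The two runs have the same voltages and actions through time $t$. Their voltages at time $t+1$ are therefore $2L(\|f\|+\bar w)$ apart. Apply (3) to both runs and use the triangle inequality. ∎

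The two runs also have the same past net load. Hence Theorems 1(b) and 2 remain valid for controllers that measure active power.

### B. Parallel feeders

*Proof of Theorem 1(b).* Let $x$ attain the maximum defining $r^*(\Lambda)$, and put $\nu=\sqrt{\ln(2T)/J}$. Draw sets $S_0,\dots,S_{T-1}$ of feeders by including each feeder in each set independently with probability $x^2$. Consider the inequalities

$$|S_t|/J\ge x^2-\nu,\qquad |S_t\cap S_\tau|/J\le x^4+\nu\quad(\tau<t).$$

There are at most $T^2$ of them. By Hoeffding's inequality, each fails with probability at most $e^{-2J\nu^2}=(2T)^{-2}$. Fix sets for which all of them hold.

Let $\phi_i(t)=1$ if bus $i$ lies on a feeder in $S_t$, and $\phi_i(t)=0$ otherwise. Let $z^j$ be a unit eigenvector of $X$ with eigenvalue $L$, supported on feeder $j$. Take

$$a=\frac B{\sqrt J}\sum_{j=1}^J\theta_jz^j,$$

where the $\theta_j$ are independent uniform signs.

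For a fixed $t$, put $h=\hat\phi(t)^\top a$ and $a^0=a-h$. Lemma 1 applies with $f=h$, $\|f\|\ge B(x-\sqrt\nu)$ and $\bar w=B(x^2+\sqrt\nu)$. The vector $a^0-h$ is obtained from $a=a^0+h$ by flipping the signs in $S_t$, so it has the same distribution. Therefore

$$\mathbb E\,b_{t+1}(a)\ge B\big(x-\Lambda x^2-(1+\Lambda)\sqrt\nu\big).$$

Average over $t$. By (3) and Cauchy–Schwarz, the average of the left side is at most $rB$. ∎

### C. Arbitrary networks

The preceding construction uses many feeders. With more basis functions, the constant $1/4$ appears on any network, including a single bus.

A *$(T,d,\eta)$-code* is a list of unit vectors $\psi_0,\dots,\psi_{T-1}\in\{\pm d^{-1/2}\}^d$ with $|\psi_t^\top\psi_\tau|\le\eta$ for $t\ne\tau$, where $\eta\ge0$.

**Theorem 2.** *Suppose that a $(T,d,\eta)$-code exists. On any network with $d$ basis functions per bus, every controller that achieves $(\Lambda,r)$ satisfies*

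$$r\ge(1-\Lambda\eta)/\sqrt d.\tag{4}$$

The use of nearly orthogonal features follows [9], [10]. Here one distribution of coefficients makes all time steps difficult simultaneously.

*Proof.* We may assume $\Lambda\eta<1$. Let $z$ be a unit vector with $Xz=Lz$. Set $\phi_i(t)=\psi_t$ and $a(\theta)=(z_1\theta,\dots,z_n\theta)$ for $\theta\in\mathbb R^d$. Then $\|a(\theta)\|=\|\theta\|$ and $\hat\phi(\tau)^\top a(\theta)=(\psi_\tau^\top\theta)z$.

Let $\theta$ be uniform on the sphere of radius $B$. For a fixed $t$, define

$$c=\psi_t^\top\theta,\qquad\theta^0=\theta-c\psi_t,\qquad\theta^\pm=\theta^0\pm c\psi_t.\tag{5}$$

Lemma 1 with $h=a(c\psi_t)$ and $\bar w=\eta|c|$ gives

$$\tfrac12\big(b_{t+1}(a(\theta^+))+b_{t+1}(a(\theta^-))\big)\ge(1-\Lambda\eta)|c|.$$

Since $\theta^-$ is a reflection of $\theta^+=\theta$, both are uniform on the sphere. Squaring and using convexity and $\mathbb Ec^2=B^2/d$, we obtain

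$$\mathbb E\,b_{t+1}(a(\theta))^2\ge(1-\Lambda\eta)^2B^2/d.$$

Averaging over $t$ proves (4). ∎

We use two standard constructions: a Reed–Solomon code concatenated with Legendre sequences, and a random code. Proofs are included to fix the constants.

**Lemma 2.** *A $(T,d,\eta)$-code exists in each of the following cases.*

*(a) $d=p^2$, $T\le p^{k+2}$ and $\eta=k(p+2)/p^2$, where $p\equiv3\pmod4$ is prime and $1\le k<p$ is an integer.*

*(b) $d\ge1$, $T\ge2$ and $\eta=2\sqrt{\ln T/d}$.*

*Proof.* (a) Let $\chi$ be the Legendre symbol on $\mathbb F_p$, modified by setting $\chi(0)=1$. The unmodified symbol has autocorrelation $-1$ at each nonzero shift $c$. The modification adds $\chi(c)+\chi(-c)=0$, so $\chi$ has the same property.

For a polynomial $P$ of degree at most $k$ and $c\in\mathbb F_p$, form the vector with entries $\chi(x+c)\chi(y+P(x))/p$, indexed by $(x,y)\in\mathbb F_p^2$. There are $p^{k+2}$ pairs $(P,c)$. The inner product of the vectors for $(P,c)$ and $(P',c')$ is

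$$p^{-2}\sum_x\chi(x+c)\chi(x+c')\big((p+1)\mathbf 1[P(x)=P'(x)]-1\big).$$

If $P=P'$ and $c\ne c'$, the sum is $-p$. If $P\ne P'$, the polynomials agree at $j\le k$ points. The sum is then $(p+1)j-p$ when $c=c'$, and has magnitude at most $(p+1)j+1$ otherwise. In each case its magnitude is at most $k(p+2)$.

(b) Choose independent uniform signs. By Hoeffding's inequality, each of the $T(T-1)/2$ pairs fails with probability at most $2/T^2$. ∎

**Corollary 1.** *The following bounds hold on every network.*

*(a) Fix an integer $k\ge1$, let $\Lambda\to\infty$, and let $T\le(2k\Lambda)^{k+2}$. With a suitable number $d=(4k^2+o(1))\Lambda^2$ of basis functions per bus, $r\ge(1-o(1))/(4k\Lambda)$.*

*(b) Let $\Lambda\ge1$ and $T\ge2$. With $d=\lceil16\Lambda^2\ln T\rceil$ basis functions per bus, $r\ge1/(9\Lambda\sqrt{\ln T})$.*

*Proof.* For (a), take the least prime $p\ge2k\Lambda$ with $p\equiv3\pmod 4$. The prime number theorem for arithmetic progressions gives $p/(2k\Lambda)\to1$, so $\Lambda\eta\to1/2$ in Lemma 2(a). For (b), Lemma 2(b) gives $\Lambda\eta\le1/2$, and $d\le18\Lambda^2\ln T$. Now apply (4). ∎

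Taking $k=1$ and using Theorem 1(a), the optimal residual in this setting is $(1+o(1))/(4\Lambda)$ on each network whenever $\Lambda^2\ll T\le8\Lambda^3$.

### D. One basis function per bus on a large feeder

Using few basis functions does not avoid the problem, because a large feeder combines those of different buses.

A controller has *feedback gain at most $M$* if, for the same basis functions and any two voltage histories,

$$\|u(t)-u'(t)\|\le(M/L)\max_{\tau\le t}\|\tilde v(\tau)-\tilde v'(\tau)\|.$$

For example, (2) has this property with $M=L(\max_i|k_i|+\max_i\|A_i\|/(1-\alpha))$. In this subsection, the controller does not measure active power.

**Theorem 3.** *Suppose that a $(T,d,\eta)$-code exists. Let $N=L/\max_iX_{ii}$ and $\zeta=d\sqrt{2/N}$. With one basis function per bus, every controller with feedback gain at most $M$ that achieves $(\Lambda,r)$ satisfies*

$$r\ge\frac{1-\Lambda\eta-(1+M+M\Lambda)T\zeta}{\sqrt{d(1+\zeta)}}.$$

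As $N\to\infty$ with the other parameters fixed, this recovers (4) and hence the bounds of Corollary 1.

**Remark 2 (Size of $N$).** On a radial feeder, $X_{ij}$ is, up to a common factor, the reactance shared by the paths from the substation to $i$ and $j$. Suppose that one line leaves the substation, the line reactances lie in $[x_-,x_+]$, and the depth is $H$. Test $X$ on the all-ones vector and on the indicator of a longest path from the substation. This gives $L\ge x_-\max(n,H^2/3)\ge x_-H\sqrt{n/3}$. Since $X_{ii}\le x_+H$, we have $N\ge(x_-/x_+)\sqrt{n/3}$ for every such topology.

*Proof of Theorem 3.* We may assume that the numerator is positive. Let $z$ be a unit vector with $Xz=Lz$. Since $X\succeq Lzz^\top$, we have $z_i^2\le1/N$. Since $X^2\preceq LX$, each column of $X$ has squared norm at most $L^2/N$.

Assign each bus $i$ to an independent uniform group $\pi(i)\in\{1,\dots,d\}$. Let $z^j$ equal $z$ on group $j$ and zero elsewhere. Adding the variances of independent terms shows that each of the sums

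$$\sum_jL^{-2}\|X(z^j-z/d)\|^2,\qquad\sum_j\big(\|z^j\|^2-1/d\big)^2$$

has expectation at most $1/N$. Fix an assignment for which both are at most $2/N$.

Set $\phi_i(t)=\sqrt d\,\psi_{t,\pi(i)}\in\{\pm1\}$ and $a(\theta)=\sqrt d\sum_j\theta_jz^j$. The bound on the second sum gives $\|a(\theta)\|^2\le(1+\zeta)\|\theta\|^2$. For a fixed $t$,

$$\hat\phi(\tau)^\top a(\psi_t)=(\psi_\tau^\top\psi_t)z+\xi_\tau,\qquad\xi_\tau=\sum_jd\,\psi_{\tau,j}\psi_{t,j}(z^j-z/d).$$

The bound on the first sum and Cauchy–Schwarz give $\|X\xi_\tau\|\le L\zeta$.

Let $\theta$ be uniform on the sphere of radius $B/\sqrt{1+\zeta}$, and use the notation (5). Let $(\tilde v^0,u^0)$ be the error-free run with coefficients $a(\theta^0)$. Define two further runs, labeled $\pm$, with coefficients $a(\theta^\pm)$ and errors

$$w^\pm(\tau)=u^\pm(\tau)-u^0(\tau)+\begin{cases}\mp c(\psi_\tau^\top\psi_t)z,&\tau<t,\\ \pm c\eta z,&\tau=t.\end{cases}$$

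This recursion is well defined because $u^\pm(\tau)$ depends only on earlier errors. By (1),

$$\tilde v^\pm(\tau)-\tilde v^0(\tau)=\pm c\sum_{\tau'<\tau}X\xi_{\tau'}\qquad(\tau\le t).$$

At $\tau=t+1$, the right side has the additional term $\pm c(1+\eta)Lz$.

The feedback gain bound now gives $\|w^\pm(\tau)\|\le|c|(\eta+MT\zeta)$ for $\tau\le t$. The two voltages at time $t+1$ are at least $2L|c|(1+\eta-T\zeta)$ apart. Hence (3) yields

$$\tfrac12\big(b_{t+1}(a(\theta^+))+b_{t+1}(a(\theta^-))\big)\ge|c|\big(1-\Lambda\eta-(1+M+M\Lambda)T\zeta\big).$$

Square and average as in the proof of Theorem 2. ∎

## IV. Modular Design of Optimal and Near-Optimal Controllers

As in [1], each controller below is the sum of a base controller and an adaptive term. All are linear in the voltages, start from zero, and use no future basis functions.

### A. Adaptive control law

Let $e=K\tilde v$, where $K=X^{-1}$ for the centralized law and $K=I/L$ for the local law. In both cases $\|\tilde v\|\le L\|e\|$. For $0<\alpha<1$ and $0<g<2$, set

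$$u=e+\hat\phi^\top\tilde a,\qquad\tilde a^+=\alpha\big(\tilde a+g\hat\phi\,e^+\big).\tag{6}$$

This is the classical leaky LMS update. It pairs $\hat\phi(t)$ with $e(t+1)$, which is available when $u(t+1)$ is computed. Our analysis uses the usual energy argument for LMS [7], [12].

Define

$$Q=(KX)^{-1}-I,\qquad y=\hat\phi^\top(a-\tilde a)+w,\qquad\sigma=\alpha^{-2}-1.$$

Then $0\preceq Q\preceq(\kappa-1)I$, and $Q=0$ for the centralized law. Since $\|\hat\phi\|\le1$, every $s\in\mathbb R^n$ satisfies

$$\|\tilde a+g\hat\phi s-a\|^2\le\|\tilde a-a\|^2+2g\,s^\top(w-y)+g^2\|s\|^2.\tag{7}$$

**Lemma 3.** *The closed loop formed by (1) and (6) has the following properties.*

*(a) If $w=0$, then $g(2-g)\sum_{t=1}^T\|e(t)\|^2\le(1+\sigma T/4)B^2$.*

*(b) If $a=0$, $\|w(t)\|\le\bar w$ and $\mu:=2-g-\sigma\|Q\|>0$, then $V:=\|\tilde a\|^2+g\|e\|_Q^2\le g\bar w^2/(\mu\sigma)$ at all times.*

*Proof.* Equation (1) becomes $Q(e^+-e)+e^+=y$. Hence

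$$2y^\top e^+\ge\|e^+\|_Q^2-\|e\|_Q^2+2\|e^+\|^2.$$

Combining this with (7) for $s=e^+$ gives

$$\|\tilde a^+/\alpha-a\|^2+g\|e^+\|_Q^2+g(2-g)\|e^+\|^2\le\|\tilde a-a\|^2+g\|e\|_Q^2+2g\,w^\top e^+.\tag{8}$$

(a) For every vector $h$, completing the square gives

$$\|\alpha h-a\|^2-\|h-a\|^2\le\frac{1-\alpha}{1+\alpha}\|a\|^2\le\frac\sigma4B^2.$$

Apply this with $h=\tilde a^+/\alpha$ and sum (8) over time.

(b) The left side of (8) is at least $(1+\sigma)V^++g\mu\|e^+\|^2$. Since $2\bar w\|e^+\|-\mu\|e^+\|^2\le\bar w^2/\mu$, we get $(1+\sigma)V^+\le V+g\bar w^2/\mu$. The claim follows by induction from $V(0)=0$. ∎

### B. Parameter tuning

*Proof of Theorem 1(a).* First let $\Lambda\ge1/2$. Use (6) with $K=X^{-1}$ and

$$x=\frac{\sqrt T}{2\Lambda},\qquad g=\frac2{2+x},\qquad\sigma=\frac1{(1+x)\Lambda^2}.$$

If $a=0$, Lemma 3(b) gives $\|\tilde a\|\le\Lambda\bar w$. Since $e^+=y$, it follows that $\|e^+\|\le(1+\Lambda)\bar w$. If $w=0$, Lemma 3(a) gives

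$$\frac1{B^2}\sum_{t=1}^T\|e(t)\|^2\le\frac{(2+x)^2(1+x+x^2)}{4(1+x)^2}\le\Big(1+\frac x2\Big)^2.$$

The residual is therefore at most $T^{-1/2}+1/(4\Lambda)$.

Now let $\Lambda<1/2$. After each step, the controller recovers $f=\hat\phi^\top a+w$ from (1). It runs the update in (6), tuned for $\Lambda=1/2$, with $y=f-\hat\phi^\top\tilde a$ in place of $e^+$. It applies $u=X^{-1}\tilde v+2\Lambda\hat\phi^\top\tilde a$, so that

$$X^{-1}\tilde v^+=(1-2\Lambda)f+2\Lambda y.$$

The first case bounds $y$. By the triangle inequality, the normalized gain is at most $(1-2\Lambda)+3\Lambda=1+\Lambda$. The residual is at most $(1-2\Lambda)+2\Lambda(1/2+T^{-1/2})\le1-\Lambda+T^{-1/2}$. ∎

**Corollary 2 (Decentralized tuning).** *If $\sigma\kappa\le1$, the local law (6) with $K=I/L$ and $g=1/2$ achieves*

$$\Lambda=\frac13+\frac2{\sqrt{\sigma(9-6\sigma\kappa)}},\qquad r=\sqrt{\frac\sigma3+\frac4{3T}}.$$

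*Proof.* Lemma 3(a) gives $r$. For $a=0$, (8) implies $\frac34\|e^+\|^2\le V+\bar w\|e^+\|$, so $\|e^+\|\le\frac43\bar w+\sqrt{4V/3}$. Apply Lemma 3(b) with $\mu\ge3/2-\sigma\kappa$. ∎

As $\sigma\kappa\to0$ and $\sigma T\to\infty$, the product $r\Lambda$ tends to $2/(3\sqrt3)$. This is within a factor $1.54$ of the optimal constant.

### C. Decentralized design for large feeders

Corollary 2 requires $\Lambda$ to be at least of order $\sqrt\kappa$. The cause is that modes with small reactance can relax more slowly than the controller forgets. We address this with two changes. The base controller uses Nesterov momentum [13], an idea used for voltage regulation in [14]. The adaptation is driven by a high-pass filtered voltage, to which the slowest modes contribute little.

Let $0<\epsilon\le1/2$, $\alpha=1-\epsilon$, $g=1/210$ and $e_i=\tilde v_i/L$. Bus $i$ runs

$$\begin{aligned}u_i&=\underbrace{m_i+\alpha s_i}_{\text{base controller}}+\underbrace{\phi_i^\top\tilde a_i}_{\text{adaptive term}},\\ m_i^+&=\alpha m_i+e_i^+,\qquad s_i^+=m_i^+-m_i,\qquad\tilde a_i^+=\alpha\big(\tilde a_i+g\,s_i^+\phi_i\big).\end{aligned}\tag{9}$$

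The only network parameter in (9) is $L$.

**Theorem 4.** *Let $\ell=1+\ln\min(\kappa,T)$. On every network and for any number of basis functions, (9) achieves*

$$\Lambda=\frac{17}{\sqrt\epsilon}+8\sqrt{\epsilon\ell},\qquad r=21\sqrt{\epsilon+1/T}.$$

Given a target $\Lambda\ge36$ with $\ell\le(\Lambda/25)^4$, the choice $\epsilon=(25/\Lambda)^2$ therefore achieves $(\Lambda,\ 525/\Lambda+21/\sqrt T)$. These constants are not optimized. Summing the geometric series in (9) shows that the feedback gain is at most $3/\epsilon$, so this law belongs to the class in Theorem 3.

*Proof.* **Step 1: an energy inequality.** Let $Q=LX^{-1}-I$ and define $y$ as before. From (9),

$$e=\alpha s+\epsilon m,\qquad e^+=s^++\epsilon m,\qquad e^+-e=s^+-\alpha s.$$

Thus (1) becomes

$$Q(e^+-e)+m^+=y.\tag{10}$$

Taking inner products with $2e^+$ and $2s^+$ gives

$$\begin{aligned}2y^\top e^+&\ge\|e^+\|_Q^2-\|e\|_Q^2+\|e^+\|^2+\|m^+\|^2-\alpha^2\|m\|^2,\\ 2y^\top s^+&\ge\|s^+\|_Q^2-\alpha^2\|s\|_Q^2+\|s^+\|^2+\|m^+\|^2-\|m\|^2.\end{aligned}$$

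Put $E=\|e\|_Q^2+\|s\|_Q^2+2\|m\|^2$. Add the two inequalities, and use $1-\alpha^2\ge3\epsilon/2$ and $2y^\top m\le\frac12\|m\|^2+2\|y\|^2$. The result is

$$E^++\|e^+\|^2+\|s^+\|^2\le E-\epsilon\big(\|s\|_Q^2+\|m\|^2\big)+4y^\top s^++2\epsilon\|y\|^2.\tag{11}$$

The same inequality holds after projecting all its vectors onto any sum of eigenspaces of $Q$.

**Step 2: the residual.** Let $w=0$ and $W=E+\frac2g\|\tilde a/\alpha-a\|^2$. Add $2/g$ times (7), with $s^+$ in place of $s$, to (11). Since $\|y\|\le\|\tilde a-a\|$ and $2g\le1$,

$$W^++\|e^+\|^2\le E+(2/g+2\epsilon)\|\tilde a-a\|^2.$$

By convexity, $\|\tilde a-a\|^2\le\alpha\|\tilde a/\alpha-a\|^2+\epsilon B^2$. Also $\alpha(2/g+2\epsilon)\le2/g$. Hence

$$W^++\|e^+\|^2\le W+421\epsilon B^2.$$

Summing from $W(0)\le420B^2$ gives the stated residual.

**Step 3: the slow modes.** From now on let $a=0$. Fix $t\le T$ and scale so that $\|w(\tau)\|\le1$ for $\tau<t$. Put $\bar y=1+\max_{\tau<t}\|\tilde a(\tau)\|$. This bounds both $\|y\|$ and $\|w-y\|$ before time $t$.

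The subscript $\mathcal S$ denotes projection onto the eigenspaces of $Q$ with eigenvalue $q>4/\epsilon^2$. The subscript $\mathcal F$ denotes the complementary projection. Let $D$ be the unit delay. In one eigendirection, (10) reads

$$\big(1+q(1-D)(1-\alpha D)\big)m^+=y.$$

For $q>4/\epsilon^2$, the polynomial $\lambda^2+q(\lambda-1)(\lambda-\alpha)$ is positive at $\alpha$ and $1$, and negative at $1-\epsilon/2$. Its roots are therefore $1-\gamma$ and $1-\delta$, with $0<\delta<\epsilon/2<\gamma<\epsilon$. Its value at $1$ gives $(1+q)\gamma\delta=1$, so $\delta\ge1/\kappa$. Writing $G_x=x/(1-(1-x)D)$, we obtain

$$m^+=G_\gamma G_\delta\,y,\qquad s^+=G_\gamma\,\delta(1-DG_\delta)\,y.$$

These filters are diagonal in an orthonormal eigenbasis. The peak gain of such a filter is at most the sum, over lags, of its largest coefficient in absolute value. We bound three filters on the slow subspace.

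- The filter $G_\gamma$ has gain at most $\sum_{j\ge0}\epsilon(1-\epsilon/2)^j=2$.
- We have $\delta^2(1-\delta)^j\le\int_0^{\epsilon/2}2x(1-x)^j\,dx$, and these integrals sum to $\epsilon$. Hence $\delta(1-DG_\delta)$ has gain at most $3\epsilon/2$.
- The coefficient $\delta(1-\delta)^j$ of $G_\delta$ is at most $1/(j+1)$. It is also at most $\kappa^{-1}(1-\kappa^{-1})^j+\int_{1/\kappa}^1(1-x)^j\,dx$. Thus its maxima over the modes sum to at most $\ell$ over $j<T$. In each mode the coefficients are nonnegative and sum to at most one. Applying Cauchy–Schwarz in each mode and then summing over modes gives a gain of at most $\sqrt\ell$ on the horizon.

Consequently, through time $t$,

$$\|s_{\mathcal S}\|\le3\epsilon\bar y,\qquad\|m_{\mathcal S}\|\le2\sqrt\ell\,\bar y,\qquad\|e_{\mathcal S}\|\le5\epsilon\sqrt\ell\,\bar y.\tag{12}$$

**Step 4: closing the loop.** On the fast subspace, $q\le4/\epsilon^2$, so $\|e_{\mathcal F}\|_Q\le\|s_{\mathcal F}\|_Q+2\|m_{\mathcal F}\|$. The energy of the fast modes therefore satisfies

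$$E_{\mathcal F}\le7\big(\|s_{\mathcal F}\|_Q^2+\|m_{\mathcal F}\|^2\big).$$

Put $V=E_{\mathcal F}+\frac2{g\alpha^2}\|\tilde a\|^2$. Add $2/g$ times (7), again with $s^+$, to the fast part of (11). Since $\alpha^2\le1-\epsilon/7$,

$$\begin{aligned}V^++\|e_{\mathcal F}^+\|^2\le{}&(1-\epsilon/7)V+\big[4w^\top s_{\mathcal F}^+-(1-2g)\|s_{\mathcal F}^+\|^2\big]\\&+\big[4(w-y)^\top s_{\mathcal S}^++2g\|s_{\mathcal S}^+\|^2+2\epsilon\|y\|^2\big].\end{aligned}$$

The first bracket is at most $4/(1-2g)\le5$. By (12), the second is at most $(12+18g\epsilon+2)\epsilon\bar y^2\le15\epsilon\bar y^2$. Induction gives, through time $t$,

$$V+\|e_{\mathcal F}\|^2\le U:=35/\epsilon+105\bar y^2.$$

Since $\|\tilde a\|^2\le gV/2$, we have $\bar y^2\le2+gU$. Substituting this in the definition of $U$ gives $U\le70/\epsilon+420\le280/\epsilon$, and then $\bar y^2\le7/(3\epsilon)$. Finally, by (12),

$$\|e(t)\|\le\sqrt U+5\epsilon\sqrt\ell\,\bar y\le17/\sqrt\epsilon+8\sqrt{\epsilon\ell}.$$

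Superposition with Step 2 proves (3). ∎

## V. Case Study

The following examples evaluate the bounds directly and involve no simulation.

### A. Illustrative example: on/off load ramps

Take 64 identical feeders, indexed by the points of $\mathbb F_4^3$. Over $T=84$ steps, let $S_t$ run through the 84 affine planes. Each plane has 16 points, and two distinct planes share at most 4. The proof of Theorem 1(b) then applies with $x=1/2$ and $\nu=0$.

Suppose that the gain may be twice its value with known coefficients, so that $\Lambda=1$. Every controller has $r\ge0.25$, and the centralized law (6) achieves $r\le0.36$. With no limit on $\Lambda$, the same law reaches $r<0.11$.

### B. A single bus with many basis functions

Take $p=23$ and $k=1$ in Lemma 2(a). This gives 529 basis functions and $T=12167$. For $\Lambda=10$, Theorems 2 and 1(a) place the optimal residual between $0.0229$ and $0.0341$. With no limit on $\Lambda$, a residual below $0.0091$ is achievable.

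## VI. Conclusion

In the linearized model with arbitrary bounded basis functions, the compromise behind the forgetting factor of [1] applies to every deterministic controller. In the worst case over networks, its long-horizon value is $r\Lambda=1/4$ for $\Lambda\ge1/2$, and centralized leaky LMS attains it. Communication-free laws attain the same order under the conditions of Corollary 2 or Theorem 4.

We have not determined the best constant for communication-free laws on general networks. On a fixed network with many basis functions and horizons superpolynomial in $\Lambda$, our bounds also leave a gap of order at most $\sqrt{\ln T}$. Finally, the hard basis functions change rapidly, and smoothness assumptions may permit a better trade-off.
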